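\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\bf Group-sparsity optimization solves polynomial systems\\ beyond the square-root bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse solution of a polynomial system of degree $d$ in $n$ variables can be sought by treating the monomials as unknowns and minimizing a sum of Euclidean norms over overlapping groups, one per variable. The recovery condition stated by Lauer and Ohlsson for this convex program allows about $1/(\mu\sqrt m)$ nonzero variables, where $\mu$ is the mutual coherence of the coefficient matrix and $m$ is the group size. We prove that, up to logarithmic factors and in the range below $\sqrt n$, the same program tolerates the square of this number. For every coefficient matrix and almost every support of that size, it recovers all the vectors with that support, whatever their signs and magnitudes. For the $\ell_1$ relaxation, the corresponding sparsity level is $\mu^{-2/d}$, again the square of the known one. Both orders are optimal. Some supports have to be excluded: we determine the exact coherence threshold for recovery on all supports, and it shows that the earlier condition is not sufficient as stated.
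\end{abstract}

\section{Introduction}

An underdetermined linear system can often be solved by $\ell_1$-minimization, or Basis Pursuit (BP), when it has a sparse solution. The simplest guarantee that can be checked on a given matrix involves its mutual coherence $\mu$: BP finds any solution with fewer than $(1+1/\mu)/2$ nonzero entries \cite{BDE}. With $N$ equations, $\mu$ is at best of order $N^{-1/2}$, so this guarantee stops at about $\sqrt N$ nonzero entries. This limitation is known as the square-root bottleneck \cite{FR}.

Here, the equations are polynomial, of degree $d\geq2$:
\begin{equation}\label{eq:sys}
 y=b+A\phi(x),\qquad x\in\R^n,\quad A\in\R^{N\times M},
\end{equation}
where $\phi(x)$ lists the $M$ monomials of degrees $1$ to $d$. Lauer and Ohlsson \cite{LO} proposed to regard the monomials as independent unknowns and to minimize an $\ell_1/\ell_2$-norm whose $j$th group consists of the $m$ monomials divisible by $x_j$. Their main result \cite[Theorem~3]{LO} asserts that this recovers any solution with $s$ nonzero entries if
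\begin{equation}\label{eq:LO}
 s<\frac1{2\sqrt m}\sqrt{1+\frac1{\mu^2}} .
\end{equation}
For plain $\ell_1$-minimization, the linear theory gives recovery up to $s$ of order $\mu^{-1/d}$ \cite[Appendix~B]{LO}. The coherence condition for the semidefinite relaxation of \cite{NLBP} is of the same type, and also requires the computed solution to have rank one.

Stronger guarantees are available in two other settings. The first is that of Gaussian quadratic equations, of which about $s^2\log n$ suffice \cite{LV,CNL,WHM}; these results give no test for a prescribed system. The second is that of linear systems with a random support. Tropp \cite{Tropp08} reaches sparsity $1/\mu^2$, up to a logarithm, for random signs and under a spectral norm condition. Versions for disjoint groups with independent random directions are given in \cite{ER,BDC}, and arbitrary coefficients are treated in \cite{Chen26} for randomly subsampled unitary matrices. None of these applies to \eqref{eq:sys}. The groups overlap, and the positions and values of about $s^d$ nonzero monomials are dictated by only $s$ variables.

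The main result of this paper, Theorem~\ref{thm:main} in Sect.~\ref{sec:group}, concerns the unmodified program of \cite{LO}. It shows that all the vectors supported in a set of size $s$ are recovered, for almost every such set, as soon as
\begin{equation}\label{eq:new}
 s\leq\frac1{(\log n)^{C}}\min\Big\{\frac1{m\mu^2},\ \sqrt n\Big\},
\end{equation}
where $C$ depends only on $d$. Nothing is assumed about the values of the solution, the norms of the columns of $A$ or its spectral norm. The first term in \eqref{eq:new} is the square of the order in \eqref{eq:LO}. The second is already implicit in \eqref{eq:LO}: when $N\leq M/2$, the Welch bound \cite{FR} gives $1+\mu^{-2}\leq M\leq nm$, and \eqref{eq:LO} then forces $s<\sqrt n/2$. Section~\ref{sec:l1} similarly raises the sparsity level of $\ell_1$-minimization from $\mu^{-1/d}$ to $\mu^{-2/d}$, and Sect.~\ref{sec:tight} shows that neither order can be improved.

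The exceptional supports cannot be avoided. Section~\ref{sec:worst} computes the exact coherence threshold for recovery on all supports, and obtains counterexamples to the sufficiency of \eqref{eq:LO} in every degree $d\geq 2$. No result of \cite{LO} is used in our proofs. Table~\ref{tab} summarizes the situation.

\begin{table}[h]
\centering
\caption{Order of $1/\mu^2$ ensuring recovery at sparsity $s\leq\sqrt n$, for fixed $d$ and up to logarithms in the last column. Condition \eqref{eq:LO} corresponds to $s^2m$.\label{tab}}
\smallskip
\begin{tabular}{lll}\hline
\bf Method & \bf All supports & \bf Most supports, all values\\\hline
$\ell_1/\ell_2$-minimization & $s^{d+1}m$ (Theorem~\ref{thm:worst}) & $sm$ (Theorem~\ref{thm:main})\\
$\ell_1$-minimization & $s^{2d}$ (known) & $s^d$ (Theorem~\ref{thm:l1})\\\hline
\end{tabular}
\end{table}

\section{Polynomial basis pursuit}

\subsection{Convex relaxations}

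Let $[n]=\{1,\dots,n\}$ and $\phi(x)=(x^{\alpha_k})_{k\in[M]}$, with $x_1,\dots,x_n$ listed first. The group $I_j=\{k:(\alpha_k)_j>0\}$ has $m=\binom{n+d-1}{d-1}$ elements. Each index lies in at least one and at most $d$ groups, so $M\leq nm\leq dM$. As in \cite{LO}, the columns $A_k$ are nonzero, and we set
\[
 w_k=\|A_k\|_2,\qquad W=\diag(w_k),\qquad G=W^{-1}A^TAW^{-1}=I+H .
\]
The mutual coherence is $\mu=\max_{k,l}|H_{kl}|$. We assume $\mu>0$, since otherwise $A$ is injective. With $\Omega(z)=\sum_{j=1}^n\|z_{I_j}\|_2$, the two relaxations are
\begin{align}
 \min_{\phi\in\R^M}\ \Omega(W\phi)\quad&\text{s.t. }A\phi=y-b,\label{eq:socp}\\
 \min_{\phi\in\R^M}\ \|W\phi\|_1\quad&\text{s.t. }A\phi=y-b.\label{eq:lp}
\end{align}

\begin{definition}
A program \emph{recovers} $x_0$ if $\phi(x_0)$ is its unique minimizer when $y=b+A\phi(x_0)$.
\end{definition}

Recovery persists when constraints satisfied by $\phi(x_0)$ are added. Our guarantees therefore also cover the variant in \cite{LO} where the even monomials are constrained to be nonnegative.

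Let $\K=\ker G$ and $z=W\phi(x_0)$. Then \eqref{eq:socp} recovers $x_0$ if and only if $\Omega(z+\delta)>\Omega(z)$ for all nonzero $\delta\in\K$, and likewise for \eqref{eq:lp}. Since $H$ has a zero diagonal, every $\delta\in\K$ satisfies
\begin{equation}\label{eq:ker}
 \delta=-H\delta,\qquad (1+1/\mu)\|\delta\|_\infty\leq\|\delta\|_1 .
\end{equation}
For $S\subset[n]$ of size $s$, with $1\leq s<n$, let $T=T(S)$ index the monomials whose variables all lie in $S$. We write
\[
 M_s=|T|=\binom{s+d}{d}-1,\qquad m_s=|I_j\cap T|=\binom{s+d-1}{d-1}\ \ (j\in S),\qquad \omega(\delta)=\sum_{j\notin S}\|\delta_{I_j}\|_2 .
\]

\subsection{Worst-case analysis}\label{sec:worst}

Let $r_k$ be the number of distinct variables outside $S$ in the $k$th monomial. For $j\notin S$, set $\beta=(\sum_{k\in I_j}r_k^{-2})^{1/2}$. This number depends only on $n$, $s$ and $d$, and $\sqrt m/d\leq\beta\leq\sqrt m$.

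\begin{theorem}\label{thm:worst}
If the inequality
\begin{equation}\label{eq:worst}
 M_s+s\sqrt{m_s}\,\beta\leq1+1/\mu
\end{equation}
holds, then \eqref{eq:socp} recovers every $x_0$ with $\|x_0\|_0\leq s$. Conversely, let $n\geq4ds$ and let $\mu_0>0$ violate \eqref{eq:worst}. Then there are a matrix $A$ of coherence at most $\mu_0$ and an $s$-sparse $x_0$ such that $\phi(x_0)$ is not a minimizer of \eqref{eq:socp}, even under the constraint $\phi\geq0$.
\end{theorem}
\begin{proof}
Take $S\supset\supp x_0$ of size $s$ and a nonzero $\delta\in\K$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
 \|\delta_{T^c}\|_1=\sum_{j\notin S}\sum_{k\in I_j}|\delta_k|/r_k\leq\beta\,\omega(\delta).
\end{equation}
With \eqref{eq:ker}, this gives $(1+1/\mu-M_s)\|\delta\|_\infty\leq\beta\,\omega(\delta)$, so $\omega(\delta)\geq s\sqrt{m_s}\|\delta\|_\infty>0$. Therefore
\[
 \Omega(z+\delta)\geq\omega(\delta)+\sum_{j\in S}\|(z+\delta)_{I_j\cap T}\|_2
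 \geq\omega(\delta)+\Omega(z)-s\sqrt{m_s}\|\delta\|_\infty\geq\Omega(z).
\]
Equality in the first step forces $\delta$ to vanish on the monomials $x_ix_j$ with $i\in S$ and $j\notin S$. Equality in the last step forces equality in \eqref{eq:cs}, so that $r_k|\delta_k|$ is constant on each $I_j$ with $j\notin S$. Together they would give $\omega(\delta)=0$. Hence $\Omega(z+\delta)>\Omega(z)$. The converse is proved in Appendix~\ref{app:example}.
\end{proof}

If $m_s\geq4d^2$ and $n\geq4ds$, the value $\mu_0=1/(2s\sqrt m)$ satisfies \eqref{eq:LO} and violates \eqref{eq:worst}. Thus \eqref{eq:LO} does not imply recovery. For instance, with $d=2$, $n=120$ and $s=15$, the left side of \eqref{eq:worst} is $135+60\sqrt{43}>528$. Recovery can then fail at coherence $1/500$, where \eqref{eq:LO} allows $s=22$. The gap is in the proof of \cite[Lemma~2]{LO}, which bounds the square of a sum by the sum of the squares of its terms.

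\section{Analysis on most supports}

From now on, $\varepsilon\in(0,1)$ and $L=\log(en/\varepsilon)$. The constants $C,C_1,C_2$ depend only on $d$. Since $L>1.6$, any such constant is bounded by a power of $L$. A \emph{$\rho$-sample} of a set keeps each of its elements independently with probability $\rho$. We put $p=s/n$. A $p$-sample of $[n]$ has size $s$ with probability at least $1/(n+1)$, because $s$ is the mode of its size, and it is uniform given this event.

\subsection{$\ell_1/\ell_2$-minimization method}\label{sec:group}

\begin{theorem}\label{thm:main}
There is $C=C(d)$ such that the following holds for every $A$. If
\begin{equation}\label{eq:main}
 \sqrt s\,\Big(\mu\sqrt m+\mu\, m_s+\frac sn\Big)\leq L^{-C},
\end{equation}
then, for all but a fraction $\varepsilon$ of the sets $S\subset[n]$ of size $s$, the program \eqref{eq:socp} recovers every $x_0$ supported in $S$.
\end{theorem}

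For $s\leq\sqrt n$, we have $m_s=O_d(\sqrt m)$. Hence \eqref{eq:new}, with a larger constant, implies \eqref{eq:main} for $\varepsilon=1/n$ and $n\geq3$.

The proof shows that the gradient of the active groups is nearly orthogonal to $\K$, simultaneously for all $x_0$. This gradient has about $s^d$ entries. We will see, however, that each entry can be computed from labels of $O(\log n)$ bits attached to the variables of its monomial. We first study vectors of this kind.

\begin{definition}
An \emph{alphabet} is a finite set $V$ with a map $\iota:V\to[n]$; its letters stand for labelled variables. A subset of $V$ \emph{lies over} $Y\subset[n]$ if $\iota$ maps it injectively into $Y$. A \emph{table of order $r$} is a map $F:V_1\times\dots\times V_r\to\R^M$ on a product of alphabets such that each $F(v)$ has at most one nonzero entry, located in $I_{\iota(v_1)}\cap\dots\cap I_{\iota(v_r)}$. A \emph{box over $Y$} is a product $\xi=\xi_1\times\dots\times\xi_r$ of sets $\xi_\ell\subset V_\ell$ lying over $Y$, and we write
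\[
 F(\xi)=\sum_{v\in\xi}F(v),\qquad\|F\|_\xi^2=\sum_{v\in\xi}\|F(v)\|_2^2 .
\]
A table of order $0$ is a single vector with at most one nonzero entry.
\end{definition}

The lemma below moves a vector off a random set while nearly preserving a list of linear measurements. It uses Maurey's sampling argument, as in \cite{RV}, and the duality familiar from dense model theorems \cite{Gowers}. The feature we need is that discarding $2q$ indices lowers the failure probability to $2e^{-q}$. For $a\in\R^V$, let $\|a\|_*^2=\sum_j\big(\sum_{\iota(v)=j}|a_v|\big)^2$.

\begin{lemma}\label{lem:move}
Let $V$ be an alphabet and $\mathcal F\subset[-1,1]^V$ a nonempty set, with $n,|V|,|\mathcal F|\leq e^\Lambda$ and $\Lambda\geq2$. Let $Y'$ be a $\frac14$-sample of a fixed $Y\subset[n]$, and $q\geq0$. With probability at least $1-2e^{-q}$, there is $Y^\circ\subset Y'$ with $|Y^\circ|\leq2q$ and the following property. For every $a$ supported in $\iota^{-1}(Y'\setminus Y^\circ)$, there is $a'$ supported in $\iota^{-1}(Y\setminus Y')$ such that
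\[
 \|a'\|_*\leq7\|a\|_*,\qquad\max_{f\in\mathcal F}|\langle f,a-a'\rangle|\leq50\Lambda^{3/2}\|a\|_* .
\]
\end{lemma}
\begin{proof}
For $h\in\R^V$, let $h^*_j=\max_{\iota(v)=j}|h_v|$, an empty maximum being $0$. A \emph{description} consists of an integer $t\geq1$ and a list of $n_t=\lceil100\Lambda4^t\rceil$ elements of $\pm\mathcal F$. Its cost is $c=2\Lambda n_t$. It defines the set $E=\{j\in Y:\bar h^*_j>\frac34 2^{-t}\}$, where $\bar h$ is the average of the list.

The sum of $e^{-c}$ over all descriptions is at most $\sum_t(2e^{-\Lambda})^{n_t}\leq1/2$. Hence the sum of $e^{-\sum_ic_i}$ over all finite sequences of descriptions is at most $2$. For a fixed $E\subset Y$,
\[
 \E\,e^{|E\cap Y'|-|E\setminus Y'|}=\Big(\frac e4+\frac3{4e}\Big)^{|E|}\leq1 .
\]
By Markov's inequality, with probability at least $1-2e^{-q}$, every finite sequence satisfies
\begin{equation}\label{eq:seq}
 \Big|Y'\cap\bigcup_iE_i\Big|\leq\sum_i\big(|E_i\setminus Y'|+c_i\big)+q .
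\end{equation}
On this event, start from $Y^\circ=\emptyset$. As long as some description violates
\begin{equation}\label{eq:greedy}
 |E\cap(Y'\setminus Y^\circ)|\leq2|E\setminus Y'|+2c,
\end{equation}
add $E\cap Y'$ to $Y^\circ$. The process stops because $Y^\circ$ grows at each step. Applying \eqref{eq:seq} to the descriptions used gives $|Y^\circ|\leq|Y^\circ|/2+q$, so $|Y^\circ|\leq2q$.

Let $h$ lie in the convex hull of $\pm\mathcal F$, and draw $n_t$ independent elements of $\pm\mathcal F$ with mean $h$. By Hoeffding's inequality, $\|\bar h-h\|_\infty>2^{-t}/4$ has probability at most $2|V|e^{-3\Lambda}<1$. So some description satisfies $\{j\in Y:h^*_j>2^{-t}\}\subset E\subset\{j:h^*_j>2^{-t-1}\}$, and \eqref{eq:greedy} yields
\[
 |\{j\in Y'\setminus Y^\circ:h_j^*>2^{-t}\}|\leq2\,|\{j\in Y\setminus Y':h^*_j>2^{-t-1}\}|+4\Lambda n_t .
\]
Multiply by $4^{1-t}$ and sum over $1\leq t\leq\lceil\Lambda\rceil$. The squares of the entries $h_j^*\leq2^{-\lceil\Lambda\rceil}$ sum to at most $1$, so
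\[
 \|h^*_{Y'\setminus Y^\circ}\|_2^2\leq49\|h^*_{Y\setminus Y'}\|_2^2+2500\Lambda^3 .
\]
Now let $\|a\|_*=1$, and let $a'$ range over the vectors supported in $\iota^{-1}(Y\setminus Y')$ with $\|a'\|_*\leq7$. Then $\langle h,a\rangle\leq\|h^*_{Y'\setminus Y^\circ}\|_2$ and $\max_{a'}\langle h,a'\rangle=7\|h^*_{Y\setminus Y'}\|_2$. Thus $\max_h\min_{a'}\langle h,a-a'\rangle\leq50\Lambda^{3/2}$, and the minimax theorem concludes the proof.
\end{proof}

We apply the lemma to one factor of a table at a time, each time with fresh randomness. Assume $4^dp\leq1$. Let $S_0$ be a $4^dp$-sample of $[n]$, and let $S_r$ be a $\frac14$-sample of $S_{r-1}$ for $1\leq r\leq d$. Thus $S_d$ is a $p$-sample of $[n]$. Put $R_r=\bigcup_{j\in S_0\setminus S_r}I_j$. For a table $F$ of order $r$, define a seminorm on the span of its values by
\[
 \Psi_F(g)=\min\big\{\|X\|_2+\mu^{-1}\|HX\|_\infty:\ X\in\spn F,\ \supp(X-g)\subset R_r\big\}.
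\]
Taking $X=F(v)$ shows that $\Psi_F(F(v))\leq2\|F(v)\|_2$. The next result says that these contributions add up in squares, on all boxes at once.

\begin{proposition}\label{prop:table}
For $0\leq r\leq d$, there is $c_r=c_r(d)$ with the following property. Let $\Lambda\geq2$, and let $F$ be a fixed table of order $r$ such that $M$ and the sizes of its alphabets are at most $e^\Lambda$. With probability at least $1-e^{-\Lambda}$, every box $\xi$ over $S_r$ satisfies
\[
 \Psi_F(F(\xi))\leq\Lambda^{c_r}\|F\|_\xi .
\]
\end{proposition}
\begin{proof}
We use induction on $r$, starting from $c_0=1$. Let $r\geq1$, $\Lambda'=5r\Lambda$ and $B=\max_{r'<r}(\Lambda')^{c_{r'}}$. The induction hypothesis and Lemma~\ref{lem:move} are always applied with $\Lambda'$. Steps 1 and 2 single out the last factor, and are carried out with each of the $r$ factors in this role.

\emph{Step 1: boxes whose last factor avoids a small set.} For $u\in V_r$, the table $F_u=F(\cdot,u)$ has order $r-1$ and its values are supported in $I_{\iota(u)}$. Except with probability $e^{\Lambda-\Lambda'}$, the conclusion holds for all the $F_u$. Condition on sets $S_0,\dots,S_{r-1}$ for which this is the case.

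For each box $P=P_1\times\dots\times P_{r-1}$ over $S_{r-1}$ and each $u\in V_r$, fix a minimizer in the definition of $\Psi_{F_u}(F_u(P))$. Write it as $\|F_u\|_PZ_{P,u}$, with $Z_{P,u}=0$ if $\|F_u\|_P=0$. These vectors do not depend on $S_r$, and
\[
 \supp Z_{P,u}\subset I_{\iota(u)},\qquad\|Z_{P,u}\|_2\leq B,\qquad\|HZ_{P,u}\|_\infty\leq\mu B .
\]
For each $P$, apply Lemma~\ref{lem:move} to the $M$ vectors $u\mapsto(HZ_{P,u})_k/(\mu B)$, with $Y=S_{r-1}$, $Y'=S_r$ and $q=\Lambda'(1+\sum_\ell|P_\ell|)$. The failure probabilities sum to at most $2e^{-\Lambda'}(1+e^{-\Lambda'})^{re^\Lambda}\leq4e^{-\Lambda'}$. We obtain sets $Y^\circ(P)$ with
\begin{equation}\label{eq:core}
 |Y^\circ(P)|\leq2\Lambda'\Big(1+\sum_{\ell<r}|P_\ell|\Big).
\end{equation}
Let $U\subset V_r$ lie over $S_r\setminus Y^\circ(P)$. Set $a_u=\|F_u\|_P$ on $U$ and $a_u=0$ elsewhere, so that $\|a\|_*=\|F\|_{P\times U}$. With $a'$ from the lemma, let $X=\sum_u(a_u-a'_u)Z_{P,u}\in\spn F$. Then $X-F(P\times U)$ is supported in $R_r$, and $\|HX\|_\infty\leq50(\Lambda')^{3/2}\mu B\|a\|_*$. Since each coordinate lies in at most $d$ groups, $\|X\|_2\leq\sqrt dB\|a-a'\|_*$. Hence
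\begin{equation}\label{eq:step1}
 \Psi_F(F(P\times U))\leq B'\|F\|_{P\times U},\qquad B'=\big(8\sqrt d+50(\Lambda')^{3/2}\big)B .
\end{equation}

\emph{Step 2: merging factors.} For nonempty $J\subset[r-1]$, define a table $F^J$ of order $r-|J|$ by attaching the factors in $J$ to the last one. Its last alphabet consists of the triples $(v_r,v_J,\nu)$ with $\nu$ an integer and $|\nu|\leq n^r$, such a triple being mapped to $\iota(v_r)$. Its values are $\nu F(v)$. Except with probability $2^re^{-\Lambda'}$, the conclusion holds for all the $F^J$. Note that $\Psi_F\leq\Psi_{F^J}$ on $\spn F^J$.

Let $\zeta$ be a box over $S_r$, and let $\psi$ be a real function with $\sum_{v_J}\psi(v_J,u)^2\leq1$ for each $u\in\zeta_r$, where $v_J$ ranges over $\prod_{\ell\in J}\zeta_\ell$. We claim that
\begin{equation}\label{eq:step2}
 \Psi_F\Big(\sum_{v\in\zeta}\psi(v_J,v_r)F(v)\Big)\leq2B\|F\|_\zeta .
\end{equation}
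Set $\nu(v_J,u)=\lceil1/\max\{|\psi(v_J,u)|,n^{-r}\}\rceil$. Then $|\psi|\nu\leq2$ and $\sum_{v_J}|\psi|/\nu\leq\sum_{v_J}(\psi^2+n^{-2r})\leq2$. For each $u\in\zeta_r$, we can therefore select at most one $v_J$, each with probability $|\psi|/(2\nu)$, and form the letter $(u,v_J,\nu\sign\psi)$. Together with the remaining factors of $\zeta$, these letters make a random box $\zeta'$ over $S_r$ for $F^J$. It satisfies
\[
 \E F^J(\zeta')=\frac12\sum_{v\in\zeta}\psi(v_J,v_r)F(v),\qquad
 \E\|F^J\|_{\zeta'}^2=\sum_{v\in\zeta}\frac{|\psi|\nu}2\|F(v)\|_2^2\leq\|F\|_\zeta^2 ,
\]
and Jensen's inequality gives \eqref{eq:step2}.

\emph{Step 3: arbitrary boxes.} The events discarded so far have total probability at most $r(e^\Lambda+4+2^r)e^{-\Lambda'}\leq e^{-\Lambda}$. Fix an outcome outside them. Let $\Phi$ be the largest ratio $\Psi_F(F(\xi))/\|F\|_\xi$ among the finitely many boxes over $S_r$ with $\|F\|_\xi>0$; if there is no such box, there is nothing to prove. Let $\xi$ attain $\Phi$, and rescale so that $\|F\|_\xi=1$.

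Give a letter $u\in\xi_\ell$ the mass $\sum_{v\in\xi:v_\ell=u}\|F(v)\|_2^2$. In each factor, the masses sum to $1$. Sort the letters by the dyadic interval containing their mass, with a single class for the masses at most $1/n$. This gives at most $3\Lambda$ classes, and in a class of size $t$ every mass is at most $2/t$. The box $\xi$ is thereby split into at most $(3\Lambda)^r$ boxes $\zeta$.

Consider one of them, and name its factors so that $t=|\zeta_r|$ is the largest size. Let $\rho=1/(16r\Lambda'(3\Lambda)^{2r})$. If $\rho t<1$, then $\Psi_F(F(\zeta))\leq2\sum_{v\in\zeta}\|F(v)\|_2\leq2\rho^{-r/2}$. Otherwise, let $P_\ell$, $\ell<r$, be independent $\rho$-samples of the $\zeta_\ell$, and let $D=\{u\in\zeta_r:\iota(u)\in Y^\circ(P)\}$. Expectations now refer to these samples only. Define
\[
 \chi_{\ell,u}=\frac{1_{u\in P_\ell}-\rho}{\sqrt{\rho(1-\rho)}},\qquad
 \psi_J(v_J,u)=\E\Big[1_{u\in D}\prod_{\ell\in J}\chi_{\ell,v_\ell}\Big].
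\]
The products of the $\chi$'s are orthonormal, so $\sum_{v_J}\psi_J(v_J,u)^2\leq1$ by Bessel's inequality. Start from $F(\zeta)=\rho^{1-r}\E F(P\times\zeta_r)$ and separate the letters in $D$. For these, expand the product of the factors $\rho^{-1}1_{v_\ell\in P_\ell}=1+\sqrt{1/\rho-1}\,\chi_{\ell,v_\ell}$. This gives the identity
\begin{align*}
 F(\zeta)={}&\rho^{1-r}\,\E F\big(P\times(\zeta_r\setminus D)\big)
 +\sum_{\emptyset\neq J\subset[r-1]}(1/\rho-1)^{|J|/2}\sum_{v\in\zeta}\psi_J(v_J,v_r)F(v)\\
 &+\E F(\zeta_1\times\dots\times\zeta_{r-1}\times D).
\end{align*}
The first two terms are controlled by \eqref{eq:step1} and \eqref{eq:step2}. By \eqref{eq:core}, $\E|D|\leq2r\Lambda'\rho t$, so the seminorm of the last term is at most
\[
 \Phi\,\E\sqrt{2|D|/t}\leq\Phi\sqrt{4r\Lambda'\rho}=\frac\Phi{2(3\Lambda)^r}.
\]
Summing over the boxes $\zeta$ yields $\Phi\leq(3\Lambda)^r\rho^{-r}(B'+2^rB)+\Phi/2$. Hence $\Phi$ is at most a fixed power of $\Lambda$.
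\end{proof}

It remains to write the gradient as a sum of boxes. The entries of $x_0$ and $W$ may span arbitrarily many orders of magnitude, so rounding alone does not give a small alphabet. We replace their logarithms by random fingerprints, in the spirit of \cite{KR}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: encoding the gradient.} Let $x\in\R^n$ be supported in a set $S$ of size $s$, and $z=W\phi(x)$. For the at most $dM$ pairs $(j,k)$ with $k\in I_j$ and $z_k\neq0$, put $g_{jk}=z_k/\|z_{I_j}\|_2$. Let $g=\sum g_{jk}e_k$, where $(e_k)$ is the standard basis. Then $\sum g_{jk}^2\leq s$ and, by convexity,
\begin{equation}\label{eq:subgrad}
 \Omega(z+\delta)-\Omega(z)\geq\langle g,\delta\rangle+\omega(\delta).
\end{equation}
Set $\eta=1/(d(d+2)M)$, $E_0=d+2+\lceil\eta^{-1}\log(dM)\rceil$ and $Q=16d(d+1)M(E_0+1)$. For $j\in\supp x$ and for the pairs above, define the integers
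\[
 \lambda_j=\Big\lfloor\frac{\log|x_j|}\eta\Big\rfloor,\quad
 \lambda'_j=\Big\lfloor\frac{-\log\|z_{I_j}\|_2}\eta\Big\rfloor,\quad
 E_{jk}=\Big\lfloor\frac{\log w_k}\eta\Big\rfloor+\lambda'_j+\sum_{i\in\supp x}(\alpha_k)_i\lambda_i .
\]
Then $0\leq\log|g_{jk}|-\eta E_{jk}\leq(d+2)\eta$, and in particular $E_{jk}\leq0$. Let $\tilde g_{jk}=\sign(z_k)e^{\eta E_{jk}}$ if $E_{jk}\geq-E_0$, and $\tilde g_{jk}=0$ otherwise. In both cases, $|\tilde g_{jk}|\leq|g_{jk}|$ and $|\tilde g_{jk}-g_{jk}|\leq1/(dM)$. Hence $\tilde g=\sum\tilde g_{jk}e_k$ satisfies $\|g-\tilde g\|_1\leq1$.

Let $\vartheta$ be uniform on $[0,1)$, and let $\{\cdot\}$ denote the fractional part. Assign to $j\in\supp x$ the letter
\[
 \big(j,\ \sign x_j,\ \lfloor Q\{\vartheta\lambda_j\}\rfloor,\ \lfloor Q\{\vartheta\lambda'_j\}\rfloor\big)\in V=[n]\times\{\pm1\}\times\{0,\dots,Q-1\}^2,
\]
with $\iota$ the first coordinate. Let $\xi_x$ be the set of these letters. Given $\vartheta$ and $w_k$, the letters of the variables of the $k$th monomial determine $\sign z_k$. They also give an estimate of $\vartheta E_{jk}$ modulo $1$, with error at most $(d+1)/Q$.

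Consider the decoder that looks for the smallest $E\in\{-E_0,\dots,0\}$ such that $\vartheta E$ is within $(d+1)/Q$ of this estimate modulo $1$. It returns $e^{\eta E}$ with the sign read from the letters, or $0$ if there is no such $E$. Its output is $\tilde g_{jk}$ unless $\vartheta(E-E_{jk})$ is within $2(d+1)/Q$ of an integer for some $E\neq E_{jk}$ in this range. A nonzero integer multiple of $\vartheta$ is uniform modulo $1$. So, for each fixed $x$, all pairs are decoded correctly except with probability
\[
 dM(E_0+1)\cdot4(d+1)/Q=1/4 .
\]

For each of the $2^d-1$ nonempty sequences $(q_1,\dots,q_r)$ of positive integers with sum at most $d$, define a table on $V^r$ as follows. Suppose that the $j_\ell=\iota(v_\ell)$ are distinct and $j_2<\dots<j_r$, and let $k$ index $\prod_\ell x_{j_\ell}^{q_\ell}$. Then $F(v)$ is $e_k$ times the output of the decoder for $(j_1,k)$ on the letters $v$. In all other cases, $F(v)=0$. These tables depend on $\vartheta$ and $W$, but not on $x$. Each pair $(j,k)$ arises from exactly one sequence and one ordering of the variables. So, when the decoding is correct,
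\[
 \tilde g=\sum_FF(\xi_x^r),\qquad\|F\|_{\xi_x^r}\leq\sqrt s .
\]
We add one table of order $1$. Its letters are the triples $(j,k,\pm)$ with $k\in I_j$, mapped to $j$, and its values are $\pm e_k$.

\emph{Step 2: choosing the supports.} For $C$ large, \eqref{eq:main} ensures $4^dp\leq1$. Draw $S_0,\dots,S_d$ independently of $\vartheta$. Take $\Lambda=C_1L$ so large that Proposition~\ref{prop:table} applies to the $2^d$ tables and that $4(n+1)2^de^{-\Lambda}\leq\varepsilon$. Let $\mathcal G$ be the event that its conclusion holds for all of them. Then $\Pr(\mathcal G^c\mid|S_d|=s)\leq\varepsilon/4$. Hence all but a fraction $\varepsilon$ of the sets $S$ of size $s$ satisfy $\Pr(\mathcal G^c\mid S_d=S)\leq1/4$. Fix such a set; its choice does not involve $x$.

\emph{Step 3: recovery.} Fix any $x$ supported in $S$ and any nonzero $\delta\in\K$. Given $S_d=S$, each $j\notin S$ lies in $S_0$ with probability at most $4^dp$. Thus, with conditional probability at least $3/4$,
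\[
 \|\delta_{R_d}\|_2\leq\sum_{j\in S_0\setminus S}\|\delta_{I_j}\|_2\leq4^{d+1}p\,\omega(\delta).
\]
There is therefore an outcome for which this bound, the event $\mathcal G$ and the correct decoding of $x$ all hold.

Let $F$ be one of the tables and $\xi$ a box over $S$ with $F(\xi)$ supported in $T$. Let $X$ attain $\Psi_F(F(\xi))$. Since $T\cap R_d=\emptyset$, the vector $F(\xi)$ is obtained from $X$ by erasing the entries in $R_d$. By \eqref{eq:ker},
\[
 |\langle F(\xi),\delta\rangle|\leq|\langle HX,\delta\rangle|+\|X\|_2\|\delta_{R_d}\|_2
 \leq4^{d+1}\Lambda^{c_r}\|F\|_\xi\,\Delta,\qquad\Delta=\mu\|\delta\|_1+p\,\omega(\delta).
\]
Apply this to the boxes $\xi_x^r$, and use $|\langle g-\tilde g,\delta\rangle|\leq\|\delta\|_\infty\leq\Delta$. Apply it also to the last table, choosing for each $j\in S$ the position and sign of an entry of $\delta_{I_j\cap T}$ of largest modulus. With $\Gamma=L^{C_2}\sqrt s$, we get
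\[
 |\langle g,\delta\rangle|\leq\Gamma\Delta,\qquad
 \|\delta_T\|_1\leq m_s\sum_{j\in S}\|\delta_{I_j\cap T}\|_\infty\leq m_s\Gamma\Delta .
\]
Since $\|\delta_{T^c}\|_1\leq\sqrt m\,\omega(\delta)$, it follows that $\Delta\leq\mu m_s\Gamma\Delta+(\mu\sqrt m+p)\,\omega(\delta)$. For $C$ large, \eqref{eq:main} gives $\Gamma(\mu\sqrt m+\mu m_s+p)\leq1/3$, and therefore
\begin{equation}\label{eq:final}
 0<\Gamma\Delta\leq\omega(\delta)/2 .
\end{equation}
By \eqref{eq:subgrad}, $\Omega(z+\delta)-\Omega(z)\geq\omega(\delta)/2>0$.
\end{proof}

\subsection{$\ell_1$-minimization method}\label{sec:l1}

For the program \eqref{eq:lp}, the group size disappears from the condition.

\begin{theorem}\label{thm:l1}
There is $C=C(d)$ such that the following holds for every $A$. If
\begin{equation}\label{eq:l1}
 \mu\, s^{d/2}+\frac sn\leq L^{-C},
\end{equation}
then, for all but a fraction $\varepsilon$ of the sets $S\subset[n]$ of size $s$, the program \eqref{eq:lp} recovers every $x_0$ supported in $S$.
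\end{theorem}

The proof passes from arbitrary signs to random ones with McDiarmid's coupling \cite{McD}, and then uses the least-squares certificate of \cite{Tropp08}. Auxiliary random signs on an enlarged support also appear, for linear problems, in \cite{CLMW,Proj}. The spectral norm condition of \cite{Tropp08} is avoided by the following lemma, proved in Appendix~\ref{app:cond}.

\begin{lemma}\label{lem:cond}
Let $\Lambda\geq2$ and $\rho=(8\Lambda)^{-d}/2$. Let $U$ be a $\rho$-sample of a set $U_0\subset[n]$ with $\mu^2|T(U_0)|\leq\rho^2$, and $T=T(U)$. With probability at least $1-(n+1)^dMe^{-\Lambda}$, we have $G_{TT}\succeq I/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
A \emph{signing} of $U\subset[n]$ gives each $j\in U$ a vector $(\sigma_{j,1},\dots,\sigma_{j,d})\in\{\pm1\}^d$, with one sign per exponent. For $k\in T=T(U)$, it defines $\pi_k=\prod_{j:(\alpha_k)_j>0}\sigma_{j,(\alpha_k)_j}$. Call the signed set \emph{bad} if $\langle\pi,\delta_T\rangle\geq\|\delta_{T^c}\|_1$ for some nonzero $\delta\in\K$. If $x$ is not recovered, its support signed by $\sigma_{j,q}=(\sign x_j)^q$ is bad. Any extension of a bad signed set is bad, since $\pi_k\delta_k\geq-|\delta_k|$.

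Give each $j\in[n]$ an independent random list of sign vectors. Consider the event that some bad signed set can be formed by choosing from the lists. In the first model, a list is all of $\{\pm1\}^d$ with probability $p$, and empty otherwise. In the second, it is a single uniform vector with probability $2^dp$, and empty otherwise.

Pass from the first model to the second one index at a time. Given the other lists, either the event holds regardless of the $j$th list, or it holds exactly when this list meets a certain set $\Sigma$. In the latter case, its probability changes from $p1_{\Sigma\neq\emptyset}$ to $p|\Sigma|$. So the event is at least as likely in the second model. It thus suffices to show that a $2^dp$-sample $U$ with a uniform signing is bad with probability at most $\varepsilon/(n+1)$.

Let $\Lambda=C_1L$ and $\rho$ be as in Lemma~\ref{lem:cond}. For $C$ large, $2^dp/\rho\leq1$, and we can draw $U$ as a $\rho$-sample of a $(2^dp/\rho)$-sample $U_0$. By the Chernoff bound, $|U_0|\leq2^{d+1}s/\rho+\Lambda$ except with probability $e^{-\Lambda}$. Then \eqref{eq:l1} gives $\mu^2|T(U_0)|\leq\mu^2(|U_0|+1)^d\leq\rho^2$, and the lemma applies. When $G_{TT}\succeq I/2$, every $\delta\in\K$ satisfies
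\[
 \delta_T=-\sum_{l\notin T}\delta_lh_l,\qquad h_l=G_{TT}^{-1}G_{Tl},\qquad\|h_l\|_2\leq2\rho .
\]
The signed set is then not bad if $|\langle\pi,h_l\rangle|<1$ for all $l\notin T$.

Given $U$, the $\pi_k$ are distinct products of at most $d$ independent signs, hence orthonormal. A polynomial $f$ of degree at most $d$ in independent signs satisfies $\|f\|_{L^\Lambda}\leq\Lambda^{d/2}\|f\|_{L^2}$ \cite[Theorem~9.21]{OD}. Thus $\Pr(|\langle\pi,h_l\rangle|\geq1)\leq(2\rho\Lambda^{d/2})^\Lambda\leq e^{-\Lambda}$. The total failure probability is at most $(1+(n+1)^dM+M)e^{-\Lambda}$, which is below $\varepsilon/(n+1)$ for $C_1$ large.
\end{proof}

\subsection{Sparsest solutions}

For generic values, the recovered vector is also the sparsest solution.

\begin{corollary}
Assume \eqref{eq:main} or \eqref{eq:l1}, with $C$ large enough. For all but a fraction $\varepsilon$ of the sets $S$ of size $s$, Lebesgue-almost every $x_0$ supported in $S$ is the only solution of $A\phi(x)=A\phi(x_0)$ with at most $s$ nonzero entries.
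\end{corollary}
\begin{proof}
On the supports provided by either theorem, the columns indexed by $T$ are linearly independent. For Theorem~\ref{thm:main}, this follows from \eqref{eq:final}. For Theorem~\ref{thm:l1}, it holds because the $\ell_1$-norm is locally affine on the support of a minimizer, which is unique here.

After increasing $C$, apply the theorem with $s+1$ and $\varepsilon/n$. For all but a fraction $\varepsilon$ of the sets $S$, the columns indexed by $T(S\cup\{j\})$ are then independent for every $j\notin S$. In particular, no other solution is supported in $S$.

Let $S'\neq S$ have size $s$, and $j\in S'\setminus S$. The range of $A_{T(S)}$ has dimension $M_s$ and does not contain $A_j$. The range of $A_{T(S')}$ has dimension at most $M_s$ and contains $A_j$. So some vector $v$ is orthogonal to the second range but not to the first. A solution supported in $S'$ can exist only if the nonzero polynomial $x\mapsto v^TA\phi(x)$ on $\R^S$ vanishes at $x_0$.
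\end{proof}

\section{Tightness of the conditions}\label{sec:tight}

Up to logarithms, the orders $1/(m\mu^2)$ and $\mu^{-2/d}$ cannot be exceeded, even on a single support.

\begin{proposition}
Let $n\geq n_0(d)$ and $1\leq s<n$. There is a matrix with $\mu^2\leq C\log n/(sm)$ for which every set of size $s$ supports a vector not recovered by \eqref{eq:socp}. The same holds for \eqref{eq:lp} with $\mu^2\leq C\log n/s^d$.
\end{proposition}
\begin{proof}
Let $A$ have independent entries $\pm N^{-1/2}$, so that $W=I$. By Hoeffding's inequality, $\mu^2\leq9\log M/N$ with probability at least $1-M^{-2}$. For \eqref{eq:lp}, take $N=M_s-1$. The columns indexed by $T(S)$ are then dependent, and no vector with support $S$ is recovered.

For \eqref{eq:socp}, take $N=\lfloor csm\rfloor\leq cdMs/n$, with $c=c(d)$ small. With probability at least $1/2$, the smallest singular value of $\sqrt NA$ is at least $\sqrt M-C_0(\sqrt N+2)$, where $C_0$ is an absolute constant \cite[Theorem~4.6.1]{Ver}. We may thus also assume $AA^T\succeq\frac M{4N}I$.

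Given $S$, averaging over signs shows that some $g=\sum_{j\in S}\sigma_je_j$ has $\|Ag\|_2^2\leq s$. Its projection $h$ on the row space of $A$ satisfies $\|h\|_2^2\leq4Ns/M\leq4cds^2/n$. For $\delta=h-g\in\K$ and $c$ small,
\[
 \langle g,\delta\rangle+\omega(\delta)\leq\|h\|_2^2-s+\sqrt{dn}\,\|h\|_2\leq(4cd-1+2d\sqrt c)\,s<0 .
\]
Let $x_0$ equal $t\sigma$ on $S$ and $0$ elsewhere. As $t\downarrow0$, the derivative of $\Omega$ at $\phi(x_0)$ in the direction $\delta$ tends to the left side above. So $x_0$ is not recovered for small $t$.
\end{proof}

\section{Conclusions}

Mutual coherence alone guarantees that polynomial basis pursuit recovers every vector on most supports, up to sparsity about $\min\{1/(m\mu^2),\sqrt n\}$ for the group-sparse program and $\min\{\mu^{-2/d},n\}$ for the $\ell_1$ program. The dependence on $\mu$ is optimal in both cases, up to logarithms. For the group-sparse program, the threshold on all supports was determined exactly for $n\geq4ds$.

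The powers of the logarithms were not optimized and grow with $d$, so Theorems~\ref{thm:main} and~\ref{thm:l1} are asymptotic in nature. We do not know whether the term $\mu m_s$ in \eqref{eq:main}, which matters only beyond $s\approx\sqrt n$, is necessary. The reweighted and greedy algorithms of \cite{LO} and the noisy case are not covered by this analysis.

\appendix

\section{Extremal matrices for Theorem~\ref{thm:worst}}\label{app:example}

Fix $S$ of size $s$. For $j\notin S$, exactly $m_{s+1}$ indices of $I_j$ have $r_k=1$. So $\beta^2>m_s$ and $M_s\leq sm_s<s\sqrt{m_s}\beta$. Since $\mu_0$ violates \eqref{eq:worst}, we can choose $B$ with
\[
 M_s<B<s\sqrt{m_s}\,\beta,\qquad\nu:=\frac1{M_s+B-1}\leq\mu_0 .
\]
Let $u=(1/r_k)_{k\notin T}$, extended by zero on $T$ when needed. Then $\|u\|_1=(n-s)\beta^2$ and $\omega(u)=(n-s)\beta$. As $n\geq4ds$,
\[
 Q:=\|u\|_2^2\geq(n-s)\beta^2/d\geq3s\beta^2\geq3B\geq2+1/\nu .
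\]
We first build a Gram matrix on $T^c$ that annihilates $u$, using Durbin's formula from survey sampling \cite{Durbin}. Let $\theta_k=1/(Q-2u_k^2)$ and $Z=\sum_k\theta_ku_k^2\geq1$, and set
\[
 G'_{kk}=1,\qquad G'_{kl}=-\frac{u_ku_l(\theta_k+\theta_l)}{1+Z}\in[-\nu,0]\quad(k\neq l).
\]
Since $\sum_{l\neq k}u_l^2(\theta_k+\theta_l)=\theta_k(Q-2u_k^2)+Z=1+Z$, we have $G'u=0$. So $\diag(u)G'\diag(u)$ is a weighted graph Laplacian, and $G'\succeq0$.

Let $\tau=\nu M_s/B<\nu<1$, and let $\mathbf J$ denote all-ones blocks. With respect to the partition $(T,T^c)$, define
\[
 G=\begin{pmatrix}(1+\nu)I-\nu\mathbf J&\nu\mathbf J\\ \nu\mathbf J&\tau\mathbf J+(1-\tau)G'\end{pmatrix},\qquad
 \delta=\begin{pmatrix}-\mathbf 1\\ Bu/\|u\|_1\end{pmatrix}.
\]
The matrix $G$ has a unit diagonal and off-diagonal entries in $[-\nu,\nu]$, and $G\delta=0$. Its upper left block has the positive eigenvalues $1+\nu$ and $\nu B$, and the Schur complement of this block is $(1-\tau)G'$. Hence $G\succeq0$, and $A=G^{1/2}$ has unit columns and coherence $\nu$.

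Let $x_0$ be the indicator vector of $S$. The derivative of $\Omega$ at $\phi(x_0)$ in the direction $\delta$ is
\[
 -s\sqrt{m_s}+\omega(\delta)=-s\sqrt{m_s}+B/\beta<0 .
\]
For small $t>0$, the vector $\phi(x_0)+t\delta$ is therefore feasible, nonnegative and of smaller cost. \qed

\section{Proof of Lemma~\ref{lem:cond}}\label{app:cond}

We use the matrix Freedman inequality \cite[Theorem~1.2]{Tropp11}. Consider a martingale of symmetric matrices of size at most $M$, started at zero. Suppose that its increments have norm at most $R$ and its predictable quadratic variation has norm at most $v$. Then its largest eigenvalue reaches $t$ with probability at most $M\exp(-\frac{t^2/2}{v+Rt/3})$. For $v\leq R^2$ and $t=2\Lambda R$, this is at most $Me^{-\Lambda}$.

Let $T_0=T(U_0)$, and let $\Pi$ be the negative part of $H_{T_0T_0}$. Then $0\preceq\Pi\preceq I$ and $G_{T_0T_0}\succeq I-\Pi$. Moreover, $\Pi_{kk}^2\leq(\Pi^2)_{kk}\leq((H_{T_0T_0})^2)_{kk}\leq\rho^2$. The vectors $u_k=\Pi^{1/2}e_k$ thus satisfy $\|u_k\|_2^2\leq\rho$ and $\sum_ku_ku_k^T\preceq I$. It suffices to prove that $\|\Pi_{TT}\|=\|\sum_{k\in T}u_ku_k^T\|\leq1/2$.

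For $J\subset U_0$ with $|J|\leq d$, let $Z_J$ be the sum of $u_ku_k^T$ over the monomials whose set of variables is $J\cup J'$, for some $J'\subset U$ with all elements below $\min J$. Here $\min\emptyset=\infty$. Then
\[
 Z_J=Z_J^0+\sum_{i\in U_0,\ i<\min J}1_{i\in U}Z_{J\cup\{i\}},
\]
where the sum is absent if $|J|=d$. The term $Z_J^0$ corresponds to $J'=\emptyset$ and has norm at most $2^d\rho$. The matrix $Z_{J\cup\{i\}}$ depends only on $U\cap[i-1]$. Also, $\sum_iZ_{J\cup\{i\}}\preceq I$, because different indices $i$ involve different monomials.

We show by downward induction on $|J|$ that $\|Z_J\|\leq2^d\rho(4\Lambda)^{d-|J|}$, which is clear for $|J|=d$. Let $R$ be this bound for sets of size $|J|+1$. The martingale with increments
\[
 (1_{i\in U}-\rho)\,Z_{J\cup\{i\}}\,1_{\|Z_{J\cup\{i\}}\|\leq R}
\]
has predictable quadratic variation of norm at most $\rho R\leq R^2$. So, outside an event of probability $Me^{-\Lambda}$, the bounds for the sets $J\cup\{i\}$ imply $\|Z_J\|\leq2^d\rho+\rho+2\Lambda R\leq4\Lambda R$. There are at most $(n+1)^d$ sets $J$, and the bound for $J=\emptyset$ is $(8\Lambda)^d\rho=1/2$. \qed

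\end{document}
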